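# Scheduling on Uniform Processors by Exact Cuts and Binary Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that makespan minimization on uniform processors, $Q||C_{\max}$, has an efficient polynomial-time approximation scheme. For $n$ jobs and $m\le n$ processors the running time is $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(n)$. This implies the main theorem of Jansen and Robenek, and it gives their conditional bound without the condition. The same dependence on $\varepsilon$ was recently obtained by Jansen; our contribution is a simpler proof. We describe a packing by cuts of one piece into two, delete the low binary digits of the number of cuts of each kind, and find the remaining digits by a dynamic program. No linear programming, proximity bound, discrepancy theorem or repair procedure is needed.

## 1 Introduction

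An instance of $Q||C_{\max}$ consists of $n\ge2$ jobs with sizes $p_1,\dots,p_n>0$ and $m$ processors with speeds $s_1\ge\dots\ge s_m>0$. Each job must be assigned to one processor. A processor of speed $s$ that receives total size $P$ finishes at time $P/s$. The latest finishing time is the makespan, and $\mathrm{OPT}$ is its minimum. Only the $n$ fastest processors are ever needed, so we make the usual assumption $m\le n$.

An efficient polynomial-time approximation scheme (EPTAS) finds a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ in time $f(1/\varepsilon)$ times a fixed polynomial in the input length. Throughout, $0<\varepsilon\le1/2$, logarithms are binary, and running times count arithmetic operations. For bit complexity, replace $\mathrm{poly}(n)$ by a polynomial in the input length.

**Known Results.** Hochbaum and Shmoys [6] found the first approximation scheme for an arbitrary number of uniform processors, and Jansen [7] the first EPTAS. Jansen and Robenek [10] removed its mixed integer programming solver. Their main theorem [10, Theorem 3.12] gives an EPTAS with running time

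$$2^{O((1/\varepsilon)\log(1/\varepsilon)\log C)}+\mathrm{poly}(n).\tag{1}$$

Here $C$ is an upper bound on the distance from a solution of a configuration LP to a nearest integral solution, and $\log C$ is read as at least 1. Their estimate for $C$ gives the exponent $O(\varepsilon^{-2}\log^3(1/\varepsilon))$. Their conjecture $C=\mathrm{poly}(1/\varepsilon)$ would give $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

The exponent was lowered by Jansen, Klein and Verschae [9] and by Berndt et al. [1], again with mixed integer programming. The latter paper also dispenses with the earlier case distinctions. Jansen, Schumacher and Solis-Oba [12] reached $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ by combining recursive halving, as in [11], with linear programming. The work closest to ours is Jansen's recent scheme [8], which runs in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+O(n)$.

**Our Results.** We prove the bound $2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(n)$ from first principles (Theorem 3.4). It implies (1) and both of its specializations, and the algorithm calls no LP, ILP or MILP solver. We do not improve the running time of [8], and we do not decide the conjecture on $C$.

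**Methods.** We round sizes and capacities to integers with a small odd part. Every packing can then be produced by repeatedly cutting a piece into two, with all pieces again of this form. Next we give each processor some small spare bins. They allow us to ignore the low binary digits of the number of cuts of each kind. The surviving digits at any one position belong to cuts of similar size. A dynamic program can therefore add up the solution position by position, remembering few carries.

Two ideas are shared with [8]: an integer program whose columns have $\ell_1$-norm at most 3, and a dynamic program that attends to only some rows at a time. Three parts of that proof disappear.

1. In [8] merged sizes are rounded, and the accumulated error has to be bounded. Our cuts are exact, by Lemma 2.1(d).
2. In [8] solutions are split using the Beck–Fiala theorem, and the enforced rows depend on the state. We use ordinary binary expansions and a pigeonhole count, and the capacities alone determine the rows at each position.
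3. In [8] the computed vector may violate constraints. A graph-based reconstruction, described there as the main technical contribution, repairs it. Our spare bins are fixed in advance, and with them the computed vector satisfies every constraint.

Several other ingredients are known. Testing a guessed makespan is the dual approximation method [6], and moving negligible work to the fastest processor follows [1]. The grid, with exact merging of suitable pairs, is essentially that of Berndt, Deppert, Jansen and Rohwedder [2]. The integer program is Dyckhoff's one-cut model [4] restricted to this grid. The pigeonhole count is due to Eisenbrand and Shmonin [5]; see [1] for an $\ell_1$ version and [13] for a lexicographic one. Solving linear systems digit by digit with carries is classical [3]. Everything we use is proved below.

**Organization of the paper.** Section 2 turns scheduling into a cutting problem. Section 3 solves that problem with the help of spare bins and derives the main theorem.

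## 2 Scheduling as a Cutting Problem

Let $K=\lceil20/\varepsilon\rceil$ and $\delta=2/K$. Algorithm 1 lists the steps explained in this section and the next.

> **Algorithm 1**
>
> For $k=0,1,2,\dots$ test the makespan $T=(1+k\delta)p_{\max}/s_1$:
>
> 1. Scale the instance, set the tiny jobs aside, and round.
> 2. Give each processor its spare bins.
> 3. Run the dynamic program. If it fails, continue with the next $k$.
> 4. Perform the cuts found, put the tiny jobs on processor 1, and stop.

**The grid.** For a positive integer $g$, let $\nu(g)$ be the largest power of two dividing $g$. Define
$$\Gamma=\{g\in\mathbb Z_{\ge1}: g\le K\nu(g)\},$$
the set of positive integers whose odd part is at most $K$.

**Lemma 2.1.**

(a) Every interval $(y,2y]$ contains at most $K$ elements of $\Gamma$.

(b) For $y\ge K$, the interval $(y,(1+\delta)y]$ contains an element of $\Gamma$.

(c) If $a,b,a+b\in\Gamma$, then $a+b\le(K+1)a$.

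(d) If a list of at least two elements of $\Gamma$ has its sum in $\Gamma$, then some two of its entries have their sum in $\Gamma$.

*Proof.* (a) Each odd part occurs at most once in the interval.

(b) Let $u$ be the power of two with $Ku/2\le y<Ku$. The first multiple of $u$ exceeding $y$ is at most $Ku$, so it lies in $\Gamma$. It is also at most $y+u\le(1+\delta)y$.

(c) The number $a=(a+b)-b$ is a positive multiple of $\min\{\nu(a+b),\nu(b)\}$, which is at least $b/K$.

(d) Let $c$ be the sum of the list, and let $a$ be an entry minimizing $\nu(a)$. If another entry $b$ has $\nu(b)=\nu(a)$, then $a+b\le2K\nu(a)\le K\nu(a+b)$. Otherwise any other entry $b$ satisfies $\nu(a+b)=\nu(a)=\nu(c)$, so $a+b\le c\le K\nu(c)=K\nu(a+b)$. ∎

**Rounding.** Fix $T\ge p_{\max}/s_1$ and regard processor $i$ as a bin of capacity $c_i=Ts_i$. Scale all sizes and capacities so that $c_1=nK^2$. Call a job *tiny* if $p_j<K$. The tiny jobs have total size at most $nK\le\delta c_1$. Set them aside, and discard the bins with $c_i<K$, which can hold no other job.

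Round each remaining job size down to the nearest $\bar p_j\in\Gamma$, and each remaining capacity up to the nearest $\bar c_i\in\Gamma$. Since $K\in\Gamma$, Lemma 2.1(b) gives
$$p_j\le(1+\delta)\bar p_j,\qquad \bar c_i\le(1+\delta)c_i.\tag{2}$$
If $T\ge\mathrm{OPT}$, the rounded jobs fit into the rounded bins. All rounded values lie in $G=\Gamma\cap[1,\bar c_1]$. By Lemma 2.1(a),
$$R:=|G|=O(K\log(nK)).$$

**ILP formulation.** Let $\alpha,\beta\in\mathbb Z^G$ count the rounded jobs and the rounded bins of each size. For $a,b,a+b\in G$, cutting a piece of size $a+b$ into pieces of sizes $a$ and $b$ changes the numbers of pieces by
$$q=e_a+e_b-e_{a+b}\in\mathbb Z^G,$$
where the $e_g$ are unit vectors. We call $q$ a *cut* and write $\operatorname{size}(q)=a+b$. Note that $\|q\|_1=3$. With one variable for each cut, consider the system

$$\beta+\sum_q x_q\,q\ \ge\ \alpha,\qquad x_q\in\mathbb Z_{\ge0}.\tag*{ILP($\beta$)}$$

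**Lemma 2.2.** Let $\beta$ count any collection of bins with sizes in $G$. If the rounded jobs fit into these bins, then ILP($\beta$) has a solution. Conversely, every solution $x$ yields a packing, in time polynomial in $R$ and the total capacity, and satisfies
$$x_q\le\sum_{c\in G}\beta_c\lfloor c/\operatorname{size}(q)\rfloor\quad\text{for all cuts }q.$$

*Proof.* Given a packing, fill every bin exactly by adding dummy jobs of size 1. By Lemma 2.1(d), we can merge the contents of a bin two at a time, staying within $G$, until one piece remains. Read backwards, these merges cut the bins into pieces, with a separate piece of the right size for each job. Counting the cuts gives a solution.

Given a solution $x$, start with the bins as pieces and treat the sizes $g\in G$ in decreasing order. Pieces of size $g$ are created only by cuts of larger size, and these have already been performed. Row $g$ therefore says that there are enough pieces of size $g$ to perform all cuts of size $g$ and still give one piece to every job of size $g$. This produces a packing. Each cut adds one piece, so the number of cuts is at most the total capacity.

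Finally, the $x_q$ pieces to which $q$ is applied have equal size, so none lies inside another and they are disjoint. A bin of size $c$ contains at most $\lfloor c/\operatorname{size}(q)\rfloor$ of them. ∎

## 3 Scheduling with Spare Bins

For an integer $t\ge1$ let
$$N(t)=\sum_i\lfloor\bar c_i/t\rfloor$$
be the number of pieces of size $t$ that fit into the rounded bins. The function $N$ is non-increasing.

**Spare bins.** Put $\lambda=4KR^2$. For every $g\in G$, give each remaining processor $i$ another $4R\lfloor\bar c_i/(\lambda g)\rfloor$ bins of size $g$. The spare bins of processor $i$ have total capacity at most
$$R\cdot4R\,\bar c_i/\lambda\le\delta\bar c_i.\tag{3}$$
The number of bins of size $g$ becomes $\beta'_g=\beta_g+4R\,N(\lambda g)$. Let $v=\beta'-\alpha$.

**Windows.** For $\ell\ge0$ let $t_\ell$ be the largest integer $t\ge1$ with $N(t)\ge2^\ell$, or 0 if there is none. For integers $t\ge1$ we thus have
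$$N(t)\ge2^\ell\iff t\le t_\ell.\tag{4}$$
The sequence $t_0\ge t_1\ge\cdots$ first vanishes at an index $L$ with $1\le L=O(\log(nK))$. Put $\mu=(K+1)\lambda$ and define the *window* of position $\ell$ as
$$W_\ell=G\cap(t_\ell/\mu,\ t_\ell].$$
By Lemma 2.1(a), each window has at most $w:=K\lceil\log\mu\rceil$ elements.

Let $D_\ell$ be the set of all sums of at most $16w$ cuts, each having its non-zero entries in $W_\ell$. Repetitions and the empty sum are allowed. The algorithm searches for $d_0,\dots,d_{L-1}$ such that
$$v+\sum_{\ell<L}2^\ell d_\ell\ \ge\ 0,\qquad d_\ell\in D_\ell.\tag{5}$$
Writing each $d_\ell$ as a sum of cuts turns a solution of (5) into a solution of ILP($\beta'$).

### 3.1 Deleting the low digits

The following count serves both the existence proof and the dynamic program.

**Lemma 3.1.** At most $2^{\rho/4+4w}$ vectors $z\in\mathbb Z^w$ satisfy $\|z\|_1\le\rho$.

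*Proof.* For $\theta=2^{-1/4}<0.85$ we have $\sum_{z\in\mathbb Z^w}\theta^{\|z\|_1}=\left(\frac{1+\theta}{1-\theta}\right)^w\le16^w$. Each vector in question contributes at least $2^{-\rho/4}$ to this sum. ∎

**Lemma 3.2.** If $T\ge\mathrm{OPT}$, then (5) has a solution.

*Proof.* By Lemma 2.2 the system ILP($\beta$), which has no spare bins, is solvable. Let $x$ be its lexicographically smallest solution. Write each $x_q$ as a sum of distinct powers of two, and delete those that are at most $N(\lambda\operatorname{size}(q))$. Let $S_\ell$ be the set of cuts $q$ for which the term $2^\ell$ occurs and survives, and put $d_\ell=\sum_{q\in S_\ell}q$.

*The spare bins cover the loss.* The terms deleted from $x_q$ sum to at most $2N(\lambda\operatorname{size}(q))$. Fix a row $g$. At most $R$ cuts have a positive entry in this row. For each of them the entry is at most 2, and $\operatorname{size}(q)>g$. Hence row $g$ decreases by at most $4R\,N(\lambda g)=\beta'_g-\beta_g$. It follows that $v+\sum_\ell2^\ell d_\ell\ge0$.

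*The surviving cuts lie in their windows.* For $q\in S_\ell$, Lemma 2.2 gives
$$N(\lambda\operatorname{size}(q))<2^\ell\le x_q\le N(\operatorname{size}(q)).$$
By (4), $t_\ell/\lambda<\operatorname{size}(q)\le t_\ell$, and in particular $\ell<L$. By Lemma 2.1(c), both pieces created by $q$ are larger than $t_\ell/\mu$. So the non-zero entries of $q$ lie in $W_\ell$.

*Few cuts survive at each position.* Suppose that two different subsets $A,B\subseteq S_\ell$ have the same sum. Since $x_q\ge1$ on $S_\ell$, both vectors $x\pm(\mathbf 1_A-\mathbf 1_B)$ solve ILP($\beta$). One of them is lexicographically smaller than $x$, a contradiction. Thus the $2^{|S_\ell|}$ subset sums are distinct. They are supported in $W_\ell$ and have $\ell_1$-norm at most $3|S_\ell|$. Lemma 3.1 gives $|S_\ell|\le\frac34|S_\ell|+4w$. Hence $|S_\ell|\le16w$ and $d_\ell\in D_\ell$. ∎

### 3.2 Dynamic program for the remaining digits

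**Lemma 3.3.** In time $2^{O(w)}\mathrm{poly}(R,L)$ we can find a solution of (5), with each $d_\ell$ written as a sum of cuts, or determine that none exists.

*Proof.* The vectors in $D_\ell$ are supported in $W_\ell$ and have $\ell_1$-norm at most $48w$, so $|D_\ell|\le2^{16w}$ by Lemma 3.1. We generate $D_\ell$ from $\{0\}$ in $16w$ rounds. Each round adds at most one cut in every possible way and removes duplicates.

We then compute sets $Z_\ell$ of partial sums $z=v+\sum_{h<\ell}2^hd_h$. Start with $Z_0=\{v\}$. For $\ell=1,\dots,L$:

1. Form all vectors $z'+2^{\ell-1}d$ with $z'\in Z_{\ell-1}$ and $d\in D_{\ell-1}$.
2. Discard each vector $z$ that has $z_g<0$ for some $g>t_\ell$.
3. From the rest, keep in $Z_\ell$ one vector for each value of the *key* $(\lfloor z_g/2^\ell\rfloor)_{g\in W_\ell}$.

To see that steps 2 and 3 are safe, consider a row $g$ at stage $\ell$.

- If $g>t_\ell$, then $g$ lies in no window $W_h$ with $h\ge\ell$. So $z_g$ is final. The vectors discarded in step 2 cannot be completed to a solution, and all others satisfy this row.
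- If $g\le t_\ell/\mu$, then $g$ lies in no window $W_h$ with $h<\ell$. So $z_g=v_g$ for every partial sum.
- If $g\in W_\ell$, only multiples of $2^\ell$ remain to be added. Whether the row ends up non-negative depends on $z_g$ only through $\lfloor z_g/2^\ell\rfloor$.

Thus two vectors that pass step 2 and have the same key are completed to a solution by exactly the same choices of $d_\ell,\dots,d_{L-1}$. By induction, if (5) is solvable, every $Z_\ell$ contains a vector that can be completed. In particular $Z_L\ne\emptyset$. Conversely, every vector in $Z_L$ is non-negative because $t_L=0$. Back pointers give its $d_\ell$ and their cuts.

At stage $\ell$ we have $\|z-v\|_1\le48w\cdot2^\ell$. Taking floors changes each coordinate difference by less than 1, so the key of $z$ is within $\ell_1$-distance $49w$ of the key of $v$. Lemma 3.1 gives $|Z_\ell|\le2^{17w}$, and the time bound follows. ∎

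### 3.3 Bounds for the makespan and the running time

**Theorem 3.4.** For $n$ jobs, $m\le n$ uniform processors and $0<\varepsilon\le1/2$, Algorithm 1 computes a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ in time
$$2^{O((1/\varepsilon)\log(1/\varepsilon))}+\mathrm{poly}(n).$$

*Proof.* We have $p_{\max}/s_1\le\mathrm{OPT}\le np_{\max}/s_1$. By Lemmas 3.2 and 3.3, every test with $T\ge\mathrm{OPT}$ succeeds. So the algorithm stops with $k\le nK$ and $T\le(1+\delta)\mathrm{OPT}$.

The successful test gives a solution of ILP($\beta'$), which Lemma 2.2 turns into a packing. Processor $i$ takes the jobs in its own bin and in its spare bins. By (2) and (3), their unrounded sizes total at most $(1+\delta)^3c_i$. The tiny jobs add at most $\delta c_1$ to processor 1. Since $\delta\le\varepsilon/10$, the makespan is at most
$$(1+\delta)^4T\le(1+\delta)^5\,\mathrm{OPT}\le e^{\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

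From $\mu=4K(K+1)R^2$ we get $w=O(K\log(K\log n))$. One run of the dynamic program therefore takes time
$$(K\log n)^{O(K)}\le2^{O(K\log K)}+O(n).\tag{6}$$
This standard inequality is clear if $\log n\le K^2$. Otherwise $K<\sqrt{\log n}$, and the left side is $2^{O(\sqrt{\log n}\,\log\log n)}=O(n)$.

There are at most $nK+1$ tests, and all other work is polynomial in $n$ and $K$. The total is $2^{O(K\log K)}\mathrm{poly}(n)$, and the inequality $ab\le a^2+b^2$ puts it in the stated form. ∎

**Remark.** For identical processors, [10, Theorem 2.4] has the additive term $O(n\log n)$. Two changes of implementation give this term in Theorem 3.4, for arbitrary speeds.

First, sort the input once and use binary search to find $k\le nK$ such that test $k$ succeeds and either $k=0$ or test $k-1$ fails. Each of the $O(\log(nK))$ tests computes $\alpha$ and $\beta$ in time $O(n+R)$. It then works on these vectors alone, within the time (6).

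Second, build the packing from small sizes to large, storing only pieces that contain jobs. Initially the list for size $g$ holds the jobs of that size. When $g$ is reached, split its list among the bins of size $g$ and the cuts that create size $g$; row $g$ guarantees enough room. A cut $q$ thus receives two lists of length at most $x_q$. Pair off their members, let unpaired members continue alone, and append the result to the list for $\operatorname{size}(q)$. There are $O(R^2)$ splits and joins and fewer than $n$ pairings, each costing $O(\log n)$ with balanced trees.
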